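# Privacy Implies Compressibility in High-dimensional Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasiviswanathan and Jin (2016) showed that generalized linear losses can be minimized privately from $m$ random linear measurements of each feature vector, if the parameter space has small Gaussian width. We ask the converse question: *if a problem can be solved privately by any method at all, can it be solved equally well from projected data?* Under pure and concentrated differential privacy the answer is yes, with no assumption of small width or convexity. Every learner with excess risk $\alpha$ on $n$ records can be converted into one that sees only projected data, uses the same $n$ and the same privacy parameter, and has excess risk $3\alpha$. For features in the unit ball and the common losses, the worst-case number of measurements required is $\Theta(\epsilon n/\alpha)$ under $\epsilon$-differential privacy and $\Theta(\rho n^2\log^2(1/\alpha))$ under $\rho$-concentrated differential privacy. Under $(\epsilon,\delta)$-differential privacy the answer is no: $\Theta(d)$ measurements can be required in dimension $d$.

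## 1. Introduction

Random projections reduce the cost of collecting, storing and transmitting high-dimensional data. They are also a standard tool for achieving *differential privacy* (Dwork et al., 2006), since a problem of lower dimension needs less noise. However, a projection is often applied before the learning task is known, and it cannot be undone. It is therefore natural to ask whether it discards anything that a private algorithm could have used.

We study this question for *empirical risk minimization* (ERM) with generalized linear losses. A *problem* consists of a feature set $\mathcal X\subseteq\mathbb R^d$, a label set $\mathcal Y$, a parameter space $\mathcal C\subseteq\mathbb R^d$ and a loss $\ell$. For a dataset $D=((x_i,y_i))_{i=1}^n$, let
$$\mathcal L(\theta;D)=\frac1n\sum_{i=1}^n\ell(\langle x_i,\theta\rangle;y_i).$$
A *learner* $A$ is a randomized map from datasets to $\mathcal C$. Its *risk* is its worst-case expected excess empirical risk,
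$$\sup_D\Big(\mathbb E\,\mathcal L(A(D);D)-\min_{\theta\in\mathcal C}\mathcal L(\theta;D)\Big).$$
Bassily et al. (2014) determined the worst-case risk of private convex ERM, and Talwar et al. (2015) obtained better bounds from the geometry of $\mathcal C$.

**Compressed Learning Problem Formulation.** We use the model of Kasiviswanathan and Jin (2016). A random matrix $\Phi\in\mathbb R^{m\times d}$ is drawn independently of $D$. A *compressed learner* receives $\Phi$ and the pairs $(\Phi x_i,y_i)$, and must still output a point of $\mathcal C$. Its risk is measured on the original data, with the expectation also taken over $\Phi$. Privacy must hold for every fixed $\Phi$.

| Privacy notion | Any $\mathcal X\subseteq B_2^d$, any Lipschitz loss | $\mathcal X=B_2^d$, steep Lipschitz loss |
|---|---|---|
| $\epsilon$-DP | $\epsilon n/\alpha^2$ | $\epsilon n/\alpha$ |
| $\rho$-zCDP | $\rho n^2/\alpha^2$ | $\rho n^2\ln^2(2/\alpha)$ |
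| $(\epsilon,\delta)$-DP | $d$ | $d$ |

*Table 1.* The number $M$ of Gaussian measurements that suffices to turn a private learner of risk $\alpha$ into a private compressed learner of risk $O(\alpha)$. For small $\alpha$ and large $n$, every entry is tight up to a constant factor in the worst case. The hinge, logistic and squared losses are steep (Definition 2).

**Our Contributions.** We make three contributions.

(a) *A generic reduction.* Every $\epsilon$-DP or $\rho$-zCDP learner of risk $\alpha$ gives an equally private compressed learner of risk $\alpha(2+O(\sqrt{M/m}))$ (Theorem 3.6). The idea is to lift each *record* back to $\mathbb R^d$ and then run the original learner unchanged. The lifted record may be far from the true one, but the two agree on the predictors that the learner is likely to output. The error is governed by a Gaussian width attached to the learner, and privacy forces this width to be small.

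(b) *Matching lower bounds.* All entries of Table 1 are optimal, including the squared logarithm, even if the compressed learner need not be private (Theorem 4.3). The factor 2 in the general reduction cannot be improved by any number of measurements that is independent of $d$ (Theorem 4.4).

(c) *A fixed parameter space.* Under all three privacy notions, the optimal compressed risk in high dimension is, up to a logarithmic factor, the optimal uncompressed risk plus a truncated Gaussian width of $\mathcal C$ (Theorem 5.1).

These results concern the number of measurements. We do not claim that the general reduction runs in polynomial time. A variant for sets of small width does (Section 5).

**Other Related Work.** Projections have been used to design particular private algorithms for linear models (Arora et al., 2022; Bassily et al., 2022) and for query release (Nikolov, 2023). The closest result that we know is due to Chen et al. (2022). They show that about $\epsilon^2n^2$ random measurements preserve the optimal error of unbiased private mean estimation in Euclidean norm.

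In other senses, privacy is already known to imply short descriptions. Purely private classifiers have small probabilistic representations (Beimel et al., 2013a) and short one-way protocols (Feldman & Xiao, 2014), and local randomizers can be compressed (Feldman & Talwar, 2021). Those encodings are nonlinear and depend on the task, whereas $\Phi$ is linear and oblivious. For query release, Kattis and Nikolov (2017) derive lower bounds from Gaussian width, and Błasiok et al. (2019) obtain nearly instance-optimal algorithms by covering and chaining.

## 2. Preliminaries

**Notation and Data Normalization.** We write $\|\cdot\|$ for the Euclidean norm, $B_2^d$ for its unit ball, $g$ for a standard Gaussian vector, and $t_+=\max(t,0)$. The sets $\mathcal X,\mathcal C\subseteq B_2^d$ are nonempty and compact, and each $\ell(\cdot;y)$ is 1-Lipschitz on $[-1,1]$. Convexity is not assumed. Let
$$h(u)=\max_{\theta\in\mathcal C}\langle u,\theta\rangle,\qquad \operatorname{gap}(u,\theta)=h(u)-\langle u,\theta\rangle .$$

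The $\psi_2$-norm of a random vector $Z$ is the least $\sigma$ such that $\mathbb E\exp(\langle Z,v\rangle^2/\sigma^2)\le2$ for all unit $v$. In Section 3, the rows $\phi_1,\dots,\phi_m$ of $\sqrt m\,\Phi$ are i.i.d., mean-zero and isotropic, with $\psi_2$-norm $\psi$. In Sections 4 and 5 they are standard Gaussian.

**Definition 1 (Gaussian Width).** For a bounded set $T$, let $w(T)=\mathbb E\sup_{\theta\in T}\langle g,\theta\rangle$.

Comparing with a fixed point of $T$ gives
$$\mathbb E\sup_{\theta\in T}|\langle g,\theta\rangle|\le 2w(T)+\inf_{\theta\in T}\|\theta\|.\tag{1}$$

**Definition 2 (Steep Loss).** A loss is *$\kappa$-steep* if there is a label $y_0$ such that $\ell(s;y_0)-\ell(t;y_0)\ge\kappa(t-s)$ whenever $-\frac12\le s\le t\le\frac12$.

The hinge loss, the logistic loss and $(y-t)^2/4$ are all $\frac14$-steep, with $y_0=1$. If $\|x\|\le\frac12$, the excess loss of $\theta$ on the record $(x,y_0)$ is at least $\kappa\operatorname{gap}(x,\theta)$.

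**Theorem 2.1 (Talagrand; see Vershynin, 2018, Section 8.6).** *If $Z$ has mean zero and $\psi_2$-norm at most $\sigma$, then $\mathbb E\|Z\|_*=O(\sigma\,\mathbb E\|g\|_*)$ for every seminorm $\|\cdot\|_*$.*

**Differential Privacy Background.** Two datasets are neighbors if one is obtained from the other by replacing one record.

**Definition 3 (Dwork et al., 2006; Bun & Steinke, 2016).** An algorithm $A$ is $(\epsilon,\delta)$-DP if $\Pr[A(D)\in E]\le e^\epsilon\Pr[A(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$. It is $\epsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if, for all neighbors and all $\lambda>1$, the Rényi divergence of order $\lambda$ between $A(D)$ and $A(D')$ is at most $\rho\lambda$.

We assume $\epsilon,\rho\le1$. If $D$ and $D'$ differ in at most $t$ records, group privacy gives
$$\mathrm{KL}(A(D)\,\|\,A(D'))\le K(t),\qquad K(t)=\begin{cases}\epsilon t&\text{under }\epsilon\text{-DP},\\ \rho t^2&\text{under }\rho\text{-zCDP}.\end{cases}\tag{2}$$

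We also use three standard facts.

- The parameters $\epsilon$ and $\rho$ add under adaptive composition.
- Adding $N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- Given $N$ scores of sensitivity $\Delta$, the exponential mechanism selects one with probability proportional to $\exp(\epsilon\cdot\text{score}/(2\Delta))$. It is $\epsilon$-DP and loses at most $2\Delta\ln N/\epsilon$ in expectation (McSherry & Talwar, 2007).

## 3. Algorithm for the Compressed Setting

We measure the difference between two feature vectors only through the outputs of the given learner.

**Definition 4 (Width of a Learner).** For a learner $A$, let
$$\|v\|_A=\sup_D\ \mathbb E\,|\langle v,A(D)\rangle|,\qquad w(A)=\mathbb E\|g\|_A .$$

This seminorm depends on the algorithm, but not on the private data.

---
**Mechanism 1** LIFTERM

**Input:** A learner $A$, the matrix $\Phi$, and the pairs $(z_i,y_i)=(\Phi x_i,y_i)$ for $i\in[n]$

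1. For each $i$, let $x_i'$ be the lexicographically first minimizer of $\|x-\Phi^\top z_i\|_A$ over $x\in\mathcal X$.
2. Let $D'=((x_i',y_i))_{i=1}^n$.
3. **Return** $A(D')$.

---

For fixed $\Phi$, Step 1 applies one fixed map to each record, so neighbors are mapped to neighbors. Hence LIFTERM has the same privacy guarantee as $A$.

Estimating $x$ by $\Phi^\top\Phi x$ is a classical method in randomized approximation (Mathé, 1991). The next lemma is a case of the multiplier inequality of Mendelson (2016). We include a short proof.

**Lemma 3.1.** *For every seminorm $\|\cdot\|_*$ and every $x\in B_2^d$,*
$$\mathbb E\|\Phi^\top\Phi x-x\|_*=O\big(\psi^2\,\mathbb E\|g\|_*/\sqrt m\big).$$

*Proof.* Let $\zeta_j=\langle\phi_j,x\rangle$, so that $\mathbb E\zeta_j\phi_j=x$. By symmetrization, the left side is at most $\frac2m\mathbb E\|\sum_js_j\zeta_j\phi_j\|_*$, where the $s_j$ are independent random signs. For integers $k\ge0$, let
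$$I_k=\{j:k\psi\le|\zeta_j|<(k+1)\psi\},\qquad p_k=\Pr[1\in I_k]\le2e^{-k^2}.$$

Fix $k$ with $p_k>0$ and condition on $I_k$. The vectors $\phi_j$, $j\in I_k$, are independent, and $\mathbb E\exp(\langle\phi_j,v\rangle^2/\psi^2)\le2/p_k$ for unit $v$. By Jensen's inequality, their $\psi_2$-norms are at most $\psi\sqrt{\log_2(2/p_k)}$. Therefore $\sum_{j\in I_k}s_j\zeta_j\phi_j$ is a sum of independent mean-zero vectors, and has $\psi_2$-norm
$$O\Big(\psi^2(k+1)\sqrt{|I_k|\log_2(2/p_k)}\Big).$$
Apply Theorem 2.1, use $\mathbb E\sqrt{|I_k|}\le\sqrt{mp_k}$, and sum over $k$. The lemma follows because $\sum_k(k+1)\sqrt{p_k\log_2(2/p_k)}=O(1)$. ∎

The objectives for $D$ and $D'$ need not be uniformly close on $\mathcal C$. The next proof avoids this difficulty by using the accuracy of $A$ on both datasets.

**Proposition 3.2.** *If $A$ has risk at most $\alpha$, then LIFTERM has risk at most $2\alpha+O(\psi^2w(A)/\sqrt m)$.*

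*Proof.* Let $\gamma=\frac1n\sum_i\|x_i-x_i'\|_A$. Since $x_i$ is feasible in Step 1, we have $\|x_i-x_i'\|_A\le2\|x_i-\Phi^\top\Phi x_i\|_A$. Lemma 3.1 gives $\mathbb E\gamma=O(\psi^2w(A)/\sqrt m)$.

Now fix $\Phi$. For every dataset $E$, the Lipschitz property and Definition 4 give
$$\mathbb E|\mathcal L(A(E);D)-\mathcal L(A(E);D')|\le\gamma .$$
Using this first with $E=D'$ and then with $E=D$,
$$\begin{aligned}
\mathbb E\mathcal L(A(D');D)&\le\min_{\theta\in\mathcal C}\mathcal L(\theta;D')+\alpha+\gamma\\
&\le\mathbb E\mathcal L(A(D);D')+\alpha+\gamma\\
&\le\min_{\theta\in\mathcal C}\mathcal L(\theta;D)+2\alpha+2\gamma .
\end{aligned}$$
Take the expectation over $\Phi$. ∎

**Bounding the Width of a Private Learner.** We start with a change-of-measure bound of the kind used by Russo and Zou (2016).

**Lemma 3.3.** *Let $\mu$ be a distribution on $\mathcal C$, and let $f:\mathcal C\to\beta B_2^d$ be measurable. Then*
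$$\mathbb E_g\sup_{\nu:\ \mathrm{KL}(\nu\|\mu)\le k}\mathbb E_{\theta\sim\nu}\langle g,f(\theta)\rangle\le\beta\sqrt{2k}.$$
*With $|\langle g,f(\theta)\rangle|$ in place of $\langle g,f(\theta)\rangle$, the bound is $\beta\sqrt{2(k+\ln2)}$.*

*Proof.* For $\lambda>0$, the Donsker–Varadhan inequality bounds the supremum by $\lambda^{-1}\big(k+\ln\mathbb E_\mu e^{\lambda\langle g,f(\theta)\rangle}\big)$. By Jensen's inequality, its expectation is at most $k/\lambda+\lambda\beta^2/2$. Optimize over $\lambda$. For the second bound, use $e^{|t|}\le e^t+e^{-t}$. ∎

Take $f$ to be the identity and $\mu$ to be the law of $A$ on any fixed dataset. By (2),
$$w(A)\le\sqrt{2(K(n)+\ln2)}.\tag{3}$$

This bound uses only privacy. An accurate learner has a smaller width, because it must already give a coarse answer from a few informative records. We exploit this by combining the padding used in packing lower bounds (Hardt & Talwar, 2010; Bassily et al., 2014) with a chaining of information bounds, in the spirit of Asadi et al. (2018).

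Given $\mu$, let $\mathcal C_k$ be the closure of $\{\mathbb E_\nu\theta:\mathrm{KL}(\nu\|\mu)\le k\}$. This is a compact convex subset of $B_2^d$, and $w(\mathcal C_k)\le\sqrt{2k}$ by Lemma 3.3. Call $(k,\beta)$ *admissible* if for every unit vector $u$ there is a $\nu$ with $\mathrm{KL}(\nu\|\mu)\le k$ and $\mathbb E_\nu\operatorname{gap}(u,\theta)\le\beta$.

**Lemma 3.4.** *If $(k,\beta)$ is admissible, then $\mathcal C\subseteq\mathcal C_k+\beta B_2^d$, and for every $k'$,*
$$w(\mathcal C_{k'})\le w(\mathcal C_k)+\beta\sqrt{2k'}.$$

*Proof.* At every unit $u$, the support function of $\mathcal C_k$ is at least $h(u)-\beta$. The inclusion follows by separation.

Let $\Pi$ be the Euclidean projection onto $\mathcal C_k$, and write $\theta=\Pi\theta+(\theta-\Pi\theta)$. Under any $\nu$, the mean of the first term lies in $\mathcal C_k$. Apply Lemma 3.3 to the second term, which has norm at most $\beta$ on $\mathcal C$. ∎

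**Lemma 3.5.** *Suppose that $\mathcal X=B_2^d$, the loss is $\kappa$-steep, and $A$ has risk at most $\alpha\in(0,1]$. Then*
$$\kappa\,w(A)=\begin{cases}O\big(1+\sqrt{\alpha\epsilon n}\big)&\text{if $A$ is $\epsilon$-DP},\\ O\big(1+\alpha\sqrt\rho\,n\ln(2/\alpha)\big)&\text{if $A$ is $\rho$-zCDP}.\end{cases}$$

*Proof.* Let $\mu$ be the law of $A$ on $n$ copies of $(0,y_0)$. For a unit vector $u$, replace $t$ of these records by $(u/2,y_0)$. On the resulting dataset, the excess risk of $\theta$ is at least $\frac{\kappa t}{2n}\operatorname{gap}(u,\theta)$. By (2), the pair $(K(t),\beta_t)$ is admissible, where $\beta_t=2\alpha n/(\kappa t)$.

Set $t_0=\lceil\alpha n\rceil$ and $t_{j+1}=\min(2t_j,n)$, and stop at $t_J=n$. Then $J\le\lceil\log_2(1/\alpha)\rceil$. By Lemma 3.4,
$$w(\mathcal C_{K(n)})\le\sqrt{2K(t_0)}+\sum_{j<J}\beta_{t_j}\sqrt{2K(2t_j)}.$$
The first term is $O(1+\sqrt{K(\alpha n)})$. Under $\epsilon$-DP, the $j$th summand is $O(2^{-j/2}\sqrt{\alpha\epsilon n}/\kappa)$. Under $\rho$-zCDP, every summand is $O(\alpha\sqrt\rho\,n/\kappa)$.

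Finally, split each output of $A$ into its projection onto $\mathcal C_{K(n)}$ and a remainder of norm at most $\beta_n=2\alpha/\kappa$. By (1), (2) and Lemma 3.3,
$$w(A)\le2w(\mathcal C_{K(n)})+1+\beta_n\sqrt{2(K(n)+\ln2)}.$$
This gives both bounds. ∎

Combining Proposition 3.2 with (3) and Lemma 3.5 proves our main upper bound.

**Theorem 3.6 (Utility of Mechanism LIFTERM).** *Let $A$ be an $\epsilon$-DP or $\rho$-zCDP learner of risk at most $\alpha\le1$, where $K(\alpha n)\ge1$. Then LIFTERM has the same privacy guarantee, and:*

1. *Its risk is at most $\alpha\big(2+O(\psi^2\sqrt{M/m})\big)$, where $M=\epsilon n/\alpha^2$ or $M=\rho n^2/\alpha^2$, respectively.*
2. *If $\mathcal X=B_2^d$ and the loss is $\kappa$-steep, its risk is at most $\alpha\big(2+O(\psi^2\kappa^{-1}\sqrt{M/m})\big)$, where $M=\epsilon n/\alpha$ or $M=\rho n^2\ln^2(2/\alpha)$, respectively.*

If $K(\alpha n)<1$, the same bounds hold after adding $1/\alpha^2$ to $M$. The upper bound in the last row of Table 1 is immediate, because a square Gaussian matrix is almost surely invertible.

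## 4. Lower Bounds for the Compressed Setting

All problems in this section have a convex $\mathcal C$, a single label, and the loss $\ell(t)=1-t$, which is the hinge loss on $[-1,1]$. The excess risk of $\theta$ is then $\operatorname{gap}(\bar x,\theta)$, where $\bar x$ is the mean feature vector.

As in lower bounds for sparse recovery (Price & Woodruff, 2011), we place noise in the input to limit the information in a real-valued measurement. Write $d=d_0+d_1$ with $d_1\ge100m$. The set $\mathcal C$ will lie in the first $d_0$ coordinates. Draw $\xi\sim N(0,I_{d_1}/(16d_1))$, and replace it by $0$ if $\|\xi\|>\frac12$.

For a distribution $\pi$ on the sphere of radius $r\le\frac12$ in $\mathbb R^{d_0}$, let $P_\pi$ be the law of $(\Phi,\Phi(u,\xi))$ with $u\sim\pi$. For independent $u,u'\sim\pi$, put
$$Q(\pi)=\mathbb E\exp\big(64m\langle u,u'\rangle_+\big),\qquad p=2e^{-d_1/13}<0.01 .$$
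The second-moment calculation below is familiar from sparse regression (see Reeves et al., 2019).

**Lemma 4.1.** *For each $r$ there is a law $P_*$ such that every $P_\pi$ is within total variation distance $p$ of a law $\tilde P_\pi$ satisfying $1+\chi^2(\tilde P_\pi\|P_*)\le Q(\pi)$.*

*Consequently, if $J$ is uniform on $[N]$ and $Q(\pi_j)\le Q$ for all $j$, then a sample from $P_{\pi_J}$ identifies $J$ with probability at most $p+\sqrt{Q/N}$.*

*Proof.* Write $\sqrt m\,\Phi=[G_0,G_1]$. The replacement of $\xi$ occurs with probability at most $e^{-d_1/2}$. The Gaussian bound $\Pr[\sigma_{\min}(G_1)<\sqrt{d_1}-\sqrt m-t]\le e^{-t^2/2}$ shows that $G_1G_1^\top\succeq(d_1/4)I$, except with probability $e^{-0.08d_1}$.

For such $G_1$ and the untruncated $\xi$, the vector $G_1\xi$ is Gaussian with covariance at least $I/64$. Hence, up to total variation distance $p$, the observation can be simulated from
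$$(G_0,\ G_0u+N(0,I/64))$$
by drawing $G_1$ and adding more noise. By data processing, it suffices to bound $\chi^2$ in this regression model.

For the reference law, make the response independent of $G_0$, with i.i.d. $N(0,s^2)$ entries, where $s^2=r^2+1/64$. By Mehler's formula, the likelihood ratio of one row $(g,z)$ is
$$\sum_{k\ge0}(r/s)^kH_k(\langle g,u\rangle/r)\,H_k(z/s),$$
where the $H_k$ are the orthonormal Hermite polynomials. Under the reference law, the inner product of the ratios for $u$ and $u'$ is
$$\sum_{k\ge0}\Big(\frac{\langle u,u'\rangle}{s^2}\Big)^k=\frac{s^2}{s^2-\langle u,u'\rangle}\le1+64\langle u,u'\rangle_+ .$$
Multiplying over the $m$ rows and averaging over $u,u'$ proves the first claim.

For any estimator $\hat J$, Cauchy–Schwarz gives $\tilde P_{\pi_j}[\hat J=j]\le\sqrt{Q\,P_*[\hat J=j]}$. Averaging over $j$ proves the second claim. ∎

**Corollary 4.2.** *Let $\pi_1,\dots,\pi_N$ have a common radius and satisfy $Q(\pi_j)\le N/4$. Suppose that $\mathcal X$ contains all the resulting vectors $(u,\xi)$. Suppose also that, for each $\theta\in\mathcal C$, at most one $\pi_j$ has a support point $u$ with $\operatorname{gap}(u,\theta)<\Delta$. Then every compressed learner has risk at least $\Delta/3$.*

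*Proof.* Give the learner $n$ copies of $(u,\xi)$, where $u\sim\pi_J$. An output with gap below $\Delta$ identifies $J$. By Lemma 4.1, this has probability at most $0.51$. ∎

**Theorem 4.3 (Optimality of Table 1).** *For every $\Lambda\ge1$ there is a $c_\Lambda>0$ such that the following holds for $\alpha\le c_\Lambda$. According to the privacy notion, assume:*

- *$\epsilon n\ge\alpha^{-2}$, under $\epsilon$-DP;*
- *$\rho n^2\ge\alpha^{-6}$, under $\rho$-zCDP;*
- *$\epsilon n\ge\alpha^{-2}\ln(2/\delta)$, under $(\epsilon,\delta)$-DP with $0<\delta<1$. Here the dimension $d\ge\alpha^{-3}$ is arbitrary.*

*Let $M$ be an entry in the corresponding row of Table 1, and let $m\le c_\Lambda M$. Then some problem in that column has a private learner of risk at most $\alpha$, while every compressed learner, private or not, has risk at least $\Lambda\alpha$.*

*Proof.* We use three constructions.

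**The simplex: both $\epsilon$-DP entries and the first zCDP entry.** Let $\mathcal C=\operatorname{conv}\{e_1,\dots,e_N\}$. Let $\mathcal X$ consist of the points of $B_2^d$ whose first $N$ coordinates have Euclidean norm at most $b\le1$.

The exponential mechanism has risk at most $4b\ln N/(\epsilon n)$. Under zCDP, add Gaussian noise with $\sigma=2b/(n\sqrt{2\rho})$ to these coordinates of $\bar x$ and select the largest. This has risk at most $\sigma\sqrt{2\ln N}$. The private risk is therefore at most $\alpha$ if we take, respectively,
$$N=\big\lfloor e^{\alpha\epsilon n/(4b)}\big\rfloor\qquad\text{or}\qquad N=\big\lfloor e^{\alpha^2\rho n^2/(4b^2)}\big\rfloor .$$

Let $r=6\Lambda\alpha$, and let $\pi_j$ be the point mass at $re_j$. A gap below $r/2$ requires $\theta_j>\frac12$, which holds for at most one $j$. If $m\le\ln N/(128r^2)$, then $Q(\pi_j)\le\sqrt N\le N/4$. For $b\ge r$, Corollary 4.2 gives risk at least $\Lambda\alpha$. Taking $b=1$ yields the entry $\epsilon n/\alpha$. Taking $b=r$ yields $\epsilon n/\alpha^2$ and $\rho n^2/\alpha^2$.

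**A tree: the second zCDP entry.** Choose $\tau=2^{-L}\in(\alpha/42,\alpha/21]$, and let $k=\lfloor\rho n^2\tau^2\rfloor$. For small $\alpha$ we have $\rho n^2\ge\tau^{-5}$.

Take a rooted tree of depth $L$ in which each node at level $j-1$ has $N_j=2^{k4^j}$ children. Level $j$ then has at most $e^{k4^j}$ nodes. Give each non-root node its own coordinate. If $a$ is reached from the root by the path $a_1,\dots,a_j=a$, put
$$v_a=\sum_{i\le j}2^{-i}e_{a_i},$$
and put $v_{\rm root}=0$. Let $\mathcal C$ be the convex hull of these vectors, and let $\mathcal X=B_2^d$.

*The private learner.* Let $s_a$ be the norm of $\bar x$ on the subtree consisting of $a$ and its descendants. Define $q_0=0$ and, for $j\ge1$,
$$t_j=12\tau2^j,\qquad q_j=\max_{a\text{ at level }j}\Big\{\langle\bar x,v_a\rangle-\frac{(t_j-s_a)_+}{\tau}\Big\}.$$
With $\sigma=\sqrt{6/(\rho n^2)}$, the learner proceeds as follows.

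1. Add independent $N(0,4L\sigma^2/\tau^2)$ noise to $q_1,\dots,q_L$. Select the level $j\in\{0,\dots,L\}$ with the largest value. If $j=0$, output $0$.
2. Add independent $N(0,\sigma^2)$ noise to each $s_a$ at level $j$. List the nodes whose noisy value is at least $t_j/2$.
3. Output the listed $v_a$ that maximizes $\langle\bar x+\sigma g,v_a\rangle$, or $0$ if the list is empty.

The three Euclidean sensitivities are at most $4\sqrt L/(\tau n)$, $2/n$ and $2/n$. The second bound holds because subtrees at one level are disjoint. Each step is therefore $(\rho/3)$-zCDP.

We first show that $\max_jq_j\ge h(\bar x)-14\tau$. On the path to an optimal node $a^*$, let $a_i$ be the deepest node with $s_{a_i}\ge t_i$, or the root if there is none. Then $q_i\ge\langle\bar x,v_{a_i}\rangle$. If $a_i\ne a^*$, the vector $v_{a^*}-v_{a_i}$ is supported on the subtree of $a_{i+1}$ and has norm at most $2^{-i}/\sqrt3$. Its inner product with $\bar x$ is at most $t_{i+1}2^{-i}/\sqrt3\le14\tau$, as required.

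For small $\tau$, all noises in Step 1 have magnitude at most $\tau$, except with probability $\tau$. All noises in Step 2 have magnitude at most $5\tau2^j$, except with probability
$$2e^{k4^j}\exp\big(-25\tau^24^j/(2\sigma^2)\big)\le2e^{-k4^j}\le\tau .$$
Assume both bounds. The selected level satisfies $q_j\ge\max\{h(\bar x)-16\tau,\,-2\tau\}$, so the gap is at most $16\tau$ if $j=0$.

If $j\ge1$, a node $a$ attaining $q_j$ has gap at most $16\tau$ and has $s_a\ge t_j-2\tau$. It is therefore listed. Every listed node has subtree norm at least $\tau$, so the list has at most $\tau^{-2}$ members. Step 3 loses at most $\sigma\sqrt{2\ln\tau^{-2}}\le\tau$ in expectation. The failure events contribute at most $4\tau$. The risk is at most $21\tau\le\alpha$.

*The lower bound.* Let $\eta=6\Lambda\alpha/L$. For each node $a$ at level 1, let $\pi_a$ be the law of
$$u=\eta\sum_{j=1}^L2^je_{a_j},$$
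where $a=a_1,\dots,a_L$ is a uniformly random path to a leaf. All these vectors have the same norm, which is $O(\Lambda/L)\le\frac12$ for small $\alpha$. Also $h(u)=\eta L=6\Lambda\alpha$.

Checking the vertices shows that $\langle u,\theta\rangle\le2\theta_a\,h(u)$ on $\mathcal C$. The level-1 coordinates of $\theta$ are nonnegative and sum to at most $\frac12$. Hence a gap below $3\Lambda\alpha$ is possible for at most one $a$.

Suppose $64m\eta^2\le(k\ln2)/2$. This holds when $m\le c_\Lambda\rho n^2\ln^2(2/\alpha)$. If two paths agree exactly through level $i$, then $\exp(64m\langle u,u'\rangle)\le\prod_{j\le i}N_j^{1/2}$. Under $\pi_a$, this event has probability at most $\prod_{j=2}^iN_j^{-1}$. Thus
$$Q(\pi_a)\le\sqrt{N_1}\sum_{i=1}^L\prod_{j=2}^iN_j^{-1/2}\le2\sqrt{N_1}\le N_1/4 .$$
Corollary 4.2 gives risk at least $\Lambda\alpha$.

**Nearly orthogonal vertices: the $(\epsilon,\delta)$-DP entries.** Let $\tau=\alpha/3$, $s=\lceil2/\tau^2\rceil$ and $d_0=\lfloor d/2\rfloor$. The restricted isometry property of random sign matrices (Baraniuk et al., 2008) gives an absolute constant $c>0$ and $N=\lfloor e^{cd_0/s}\rfloor$ unit vectors $v_j\in\mathbb R^{d_0}$ such that
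$$\Big\|\sum_{j\in S}v_j\Big\|^2\le\tfrac32|S|\qquad\text{whenever }|S|\le s.\tag{4}$$
Let $\mathcal C=\operatorname{conv}\{0,v_1,\dots,v_N\}$ and $\mathcal X=B_2^d$.

The private learner is a variant of the choosing mechanism of Beimel et al. (2013b). Its candidates are the vector $0$, with score $2\tau$, and every $v_j$ whose score $\langle\bar x,v_j\rangle$ is at least $\tau$. By (4), there are at most $s$ candidates. It selects one with probability proportional to $\exp(\lambda\cdot\text{score})$, where $\lambda=\epsilon n/4$.

The best score is at least $h(\bar x)$, and a score exceeds the true value by at most $2\tau$. The risk is therefore at most $2\tau+(\ln s)/\lambda\le\alpha$.

A candidate that is absent for a neighboring dataset has score below $\tau+2/n$. Such candidates have total probability at most $\delta'=2se^{-\lambda\tau}$. Conditioned on selecting a common candidate, the learner is the $\epsilon$-DP exponential mechanism. It is therefore $(\epsilon,(1+e^\epsilon)\delta')$-DP, and $(1+e^\epsilon)\delta'\le\delta$ for small $\alpha$.

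For the lower bound, let $\pi_j$ be the point mass at $rv_j$, with $r=24\Lambda\alpha$. A gap below $r/8$ for two indices $i\ne j$ would give $\|v_i+v_j\|>7/4>\sqrt3$, contradicting (4). Finally, $m\le c_\Lambda d$ implies both $d_1\ge100m$ and $Q(\pi_j)=e^{64mr^2}\le\sqrt N\le N/4$. Corollary 4.2 completes the proof. ∎

**The Factor 2.** Proposition 3.2 pays for the error of $A$ twice. For general feature sets, this is unavoidable.

**Theorem 4.4.** *For every $\eta>0$ there are $n$, $\epsilon$ and $\alpha>0$ with the following property. For every $m$, some problem has an $\epsilon$-DP learner of risk at most $\alpha$, while every $\epsilon$-DP compressed learner has risk at least $(2-\eta)\alpha$.*

*Proof.* It suffices to obtain the ratio $2-O(\eta)$ for small $\eta$. Fix $N$ with $\ln N\ge\eta^{-3}$, and then take $n$ sufficiently large.

Consider selecting $j\in[N]$ from records $a_i\in\{0,e_1,\dots,e_N\}$, with regret $\max_k\bar a_k-\bar a_j$. Let $V(\epsilon)$ be its minimax expected regret under $\epsilon$-DP. Uniformly for $\epsilon\in[\frac12,1]$, we have $V(\epsilon)=\Theta((\ln N)/n)$. The upper bound comes from the exponential mechanism. For the lower bound, take an index with probability at most $1/N$ on the zero dataset, insert $\lfloor\ln(N/2)\rfloor$ records for it, and use group privacy.

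Since $V$ is monotone, the pigeonhole principle gives an $\epsilon\in[\frac12+2\eta,1]$ such that
$$b:=V(\epsilon-2\eta)\le(1+O(\eta))V(\epsilon).$$

Let the feature vectors be $(a/2,\,bf/2,\,\xi)$. Here $a$ is a selection record, $f$ is a basis vector $e_{j,i}$ of $\mathbb R^{N\times H}$, and $\xi\in\mathbb R^{d_1}$ has norm at most $\frac12$. Let $\mathcal C$ be the convex hull of the points $\frac12(e_j,e_{j,i},0)$. We multiply all risks by 4, so that the vertex $(j,i)$ has value $\bar a_j+b\bar f_{j,i}$.

*The private learner.* Run an optimal $(\epsilon-2\eta)$-DP selection algorithm. With budget $\eta$, release the histogram $q_j=\sum_i\bar f_{j,i}$ by the Laplace mechanism. For large $n$, all its errors are at most $\eta/4$, except with probability $1/n$. List the selected index and every index whose noisy $q_j$ is at least $\eta/2$. With the remaining budget $\eta$, choose $j$ from the list by the exponential mechanism on $\bar a$. Output the vertex $(j,1)$.

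Outside the failure event, the list has $O(1/\eta)$ members and contains every $j$ with $q_j\ge\eta$. The last choice and the failure event together cost $O(\eta b)$. Let $(k,i)$ be optimal. If $q_k\ge\eta$, then $k$ is listed, and the remaining loss is at most $b$. If $q_k<\eta$, the optimum is at most $\max_j\bar a_j+\eta b$, and the selected index has expected regret at most $b$. In both cases the risk is at most $(1+O(\eta))b$.

*The lower bound.* Give all records the same $\xi$, drawn as in Lemma 4.1, and the same $f=e_{j,I}$, with $I$ uniform on $[H]$. The corresponding distribution $\pi_j$ has $Q(\pi_j)\le1+e^{16m}/H$. Apply Lemma 4.1 to the last two blocks of coordinates, and let $H,d_1\to\infty$. The law of the compressed input then becomes independent of $j$ in total variation, and the probability of identifying $I$ tends to zero.

Run the compressed learner with $j=1$, and output the index $k$ with probability $2\theta_k$. This is an $\epsilon$-DP selection algorithm, so its regret is at least $V(\epsilon)$ on some selection dataset. On that dataset, change $j$ to a maximizer of $\bar a$. The regret changes by $o(1)$, and the expected weight on the vertex $(j,I)$ is $o(1)$. The risk is therefore at least $V(\epsilon)+b-o(1)\ge(2-O(\eta))b$. ∎

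## 5. Bounds for a Fixed Parameter Space

Table 1 describes the worst case over problems. The same tools determine the cost of compression for each $\mathcal C$, including under $(\epsilon,\delta)$-DP. Define the truncated width
$$W_m=\inf\Big\{\beta+\frac{w(T)}{\sqrt m}:\ T\subseteq B_2^d,\ \ \mathcal C\subseteq T+\beta B_2^d\Big\}\le1 .$$
For any one of the three privacy notions, let $R$ and $R_m$ be the infimal risks of private learners and of private compressed learners.

**Theorem 5.1.** *Suppose that $\mathcal X=B_2^d$, $0\in\mathcal C$, $m\le d$, and the loss is $\kappa$-steep. For an absolute constant $c>0$,*
$$\max\Big\{R,\ \frac{c\kappa W_m}{\ln(2/W_m)}-\kappa\sqrt{\frac md}\Big\}\ \le\ R_m\ \le\ R+O(W_m).$$
*The second lower bound also holds for non-private compressed learners.*

*Proof.* For the upper bound, fix a feasible pair $T,\beta$. Run LIFTERM with $\|v\|_T=\sup_{\theta\in T}|\langle v,\theta\rangle|$ in place of $\|v\|_A$. Then
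$$\sup_{\theta\in\mathcal C}|\mathcal L(\theta;D)-\mathcal L(\theta;D')|\le2\beta+\frac1n\sum_i\|x_i-x_i'\|_T .$$
Since $0\in\mathcal C$, inequality (1) gives $\mathbb E\|g\|_T\le2w(T)+\beta$. By Lemma 3.1, the risk exceeds that of $A$ by $O(\beta+w(T)/\sqrt m)$.

The bound $R\le R_m$ holds because a learner can draw $\Phi$ itself.

Now take any compressed learner of risk $a$, extended arbitrarily to all compressed inputs. For a unit vector $u$ and $r\in[0,1]$, give it the projections of $n$ copies of $((ru+\xi)/4,y_0)$, where now $\xi\sim N(0,I_d/(4d))$. Let $\nu_{r,u}$ be its output law, and let $\mu$ be this law at $r=0$. If $P$ is the projection onto the row space of $\Phi$, data processing gives
$$\mathrm{KL}(\nu_{r,u}\|\mu)\le2dr^2\,\mathbb E\|Pu\|^2=2mr^2 .$$

When $\|\xi\|\le1$, the feature vector has norm at most $\frac12$, so steepness applies. The complementary event has probability at most $e^{-d/2}$, and the gap at $ru+\xi$ is at most $2(1+\|\xi\|)$. By Cauchy–Schwarz,
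$$\mathbb E\operatorname{gap}(ru+\xi,\theta)\le4a/\kappa+3e^{-d/4}.$$
Jensen's inequality gives $\mathbb Eh(ru+\xi)\ge rh(u)$. Given $\Phi$, the output is independent of $(I-P)\xi$, so $\mathbb E\langle\xi,\theta\rangle\le\mathbb E\|P\xi\|\le\frac12\sqrt{m/d}$. Hence
$$r\,\mathbb E\operatorname{gap}(u,\theta)\le b:=4a/\kappa+4\sqrt{m/d}.$$

Thus $(2mr^2,b/r)$ is admissible for every $r\in(0,1]$. We may assume $b<1$, since otherwise the claim is immediate. Let $J=\lceil\log_2(1/b)\rceil$, and apply Lemma 3.4 along $r=2^{-J},\dots,\frac12,1$. The initial width is at most $2b\sqrt m$, and each step adds at most $4b\sqrt m$. Taking $T=\mathcal C_{2m}$ and $\beta=b$ gives $W_m\le(3+4J)b$. Therefore $b=\Omega(W_m/\ln(2/W_m))$, as claimed. ∎

**Comparison with the Upper Bounds of (Kasiviswanathan & Jin, 2016).** Their mechanism solves a private problem in $\mathbb R^m$ and then lifts the parameter. It achieves risk $\tilde O(w(\mathcal C)^{2/3}/(\epsilon n)^{1/3})$ under $\epsilon$-DP and $\tilde O(\sqrt{w(\mathcal C)/(\epsilon n)})$ under $(\epsilon,\delta)$-DP.

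(1) *Risk.* Their bound on the privacy error grows with $m$, so more measurements eventually make their guarantee worse. Our bound improves with $m$. Under $\epsilon$-DP and zCDP, it approaches twice the optimal uncompressed risk for every problem, at a rate independent of $d$.

(2) *Running time.* Take $\mathcal X=B_2^d$, $0\in\mathcal C$ and $T=\mathcal C$. The lift is then a convex program, which can be solved approximately in polynomial time given linear optimization over $\mathcal C$. So every polynomial-time private learner has a polynomial-time compressed version with additional risk $O(w(\mathcal C)/\sqrt m)$.

(3) *The Lasso.* Apply the efficient lift to the $L_1$-ball. The $(\epsilon,\delta)$-DP learner of Talwar et al. (2015) gives compressed risk $\tilde O(1/(\epsilon n))$ with $m\approx(\epsilon n)^2$, in place of $\tilde O((\epsilon n)^{-1/2})$. The $\epsilon$-DP learner of Lin et al. (2025) gives $\tilde O((\epsilon n)^{-1/2})$ with $m\approx\epsilon n$, in place of $\tilde O((\epsilon n)^{-1/3})$. Any better uncompressed learner transfers in the same way.

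## References

Arora, R., Bassily, R., Guzmán, C., Menart, M., and Ullah, E. Differentially private generalized linear models revisited. In *NeurIPS*, 2022.

Asadi, A., Abbe, E., and Verdú, S. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

Bassily, R., Mohri, M., and Suresh, A. T. Differentially private learning with margin guarantees. In *NeurIPS*, 2022.

Beimel, A., Nissim, K., and Stemmer, U. Characterizing the sample complexity of private learners. In *ITCS*, 2013a.

Beimel, A., Nissim, K., and Stemmer, U. Private learning and sanitization: Pure vs. approximate differential privacy. In *RANDOM*, 2013b.

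Błasiok, J., Bun, M., Nikolov, A., and Steinke, T. Towards instance-optimal private query release. In *SODA*, 2019.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

Chen, W.-N., Choquette-Choo, C., Kairouz, P., and Suresh, A. T. The fundamental price of secure aggregation in differentially private federated learning. In *ICML*, 2022.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Feldman, V. and Talwar, K. Lossless compression of efficient private local randomizers. In *ICML*, 2021.

Feldman, V. and Xiao, D. Sample complexity bounds on differentially private learning via communication complexity. In *COLT*, 2014.

Hardt, M. and Talwar, K. On the geometry of differential privacy. In *STOC*, 2010.

Kasiviswanathan, S. P. and Jin, H. Efficient private empirical risk minimization for high-dimensional learning. In *ICML*, 2016.

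Kattis, A. and Nikolov, A. Lower bounds for differential privacy from Gaussian width. In *SoCG*, 2017.

Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

Mathé, P. Random approximation of Sobolev embeddings. *Journal of Complexity*, 1991.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. In *FOCS*, 2007.

Mendelson, S. Upper bounds on product and multiplier empirical processes. *Stochastic Processes and their Applications*, 2016.

Nikolov, A. Private query release via the Johnson-Lindenstrauss transform. In *SODA*, 2023.

Price, E. and Woodruff, D. (1+ε)-approximate sparse recovery. In *FOCS*, 2011.

Reeves, G., Xu, J., and Zadik, I. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

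Talwar, K., Thakurta, A., and Zhang, L. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2015.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
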